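# Learning Without Splitting: The Optimal Approximation Factor of Group-Blind Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Hsu, Diaz and Calmon compare group-blind and split classifiers through the worst-group distance between a classifier and the groups' labeling functions. Their information-theoretic results allow probabilistic classifiers, but their finite-sample analysis covers only $\{0,1\}$-valued ones. We determine how far that analysis can be extended. For probabilistic classes, no sample size lets a group-blind learner match the best group-blind hypothesis on all instances. For two groups, the best possible multiplicative factor is $5/2$ under the $\ell_1$ loss and $4/3$ under the $\ell_2$ and KL losses. Split learners achieve $2$ and $1$, respectively, against a stronger benchmark. We find the exact factor for every number of groups, and attain it with a sample size logarithmic in the size of the class. Our hard instances have zero benefit-of-splitting within the class, so splitting has a statistical advantage which that quantity does not record.

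## 1 Introduction

A model designer who is allowed to use a sensitive attribute can deploy one classifier per group (*split classifiers*) or one classifier for everybody (a *group-blind classifier*). Wang et al. [1] score both options by the loss of the worst-off group and call the difference between the two optima the *benefit-of-splitting*. Their losses compare a classifier $h$ with each group's labeling function $y_s(x)=\Pr(Y=1\mid X=x,S=s)$, for example through $\mathbb E|h(X)-y_s(X)|$.

A sample does not reveal the values of $y_s$. This does not matter when $h$ is $\{0,1\}$-valued, because then $\mathbb E|h(X)-y_s(X)|=\mathbb E|h(X)-Y|$. The uniform convergence argument behind [1, Theorem 4] uses this identity. It implies that empirical risk minimization finds nearly optimal group-blind and split classifiers, so the realized benefit of splitting approaches the population one. The identity fails for probabilistic classifiers, including logistic regression, the running example of [1]. This leaves two questions:

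1. Can some other learner restore these guarantees for probabilistic classes?
2. If not, what is the best possible guarantee, and is it the same with and without splitting?

The first answer is no. For the second, we find the least $\alpha$ such that a learner can guarantee $\alpha$ times the best loss in the class, plus a vanishing term.

| Loss | Split | Group-blind, 2 groups | Group-blind, $k$ groups |
|---|---|---|---|
| $\ell_1$ | $2$ | $5/2$ | $3-\dfrac1k$ |
| $\ell_2$ and KL | $1$ | $4/3$ | $1+\dfrac{2(k-1)}{k+1+\sqrt{(k-1)(k+7)}}$ |

The split column consists of the familiar one-distribution constants. The group-blind columns are our contribution.

The gap arises as follows. Part of a group's loss may come from fine structure in its labeling function that the sample does not detect. A group-blind learner must compromise between groups, and the right compromise depends on which group carries this hidden loss. A split learner makes no compromise and does not need to know.

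The converse combines a complete graph of conflicts between groups with a birthday argument. Most of the work goes into showing that this construction is extremal. We prove a sharp pointwise aggregation inequality, using Ky Fan's min-max theorem and Helly's theorem for intervals, and turn it into a learner by multiplicative weights.

Section 2 states the main theorem. Sections 3 and 4 give the converse and the matching procedure. Section 5 draws consequences for splitting, and Section 6 lists open questions. The longer proofs are in the appendices.

### 1.1 Related Work

**Hypothesis selection.** The closest work concerns one distribution under total variation. Yatracos [2] obtained the factor $3$. Bousquet, Kane and Moran [4] obtained the factor $2$ by allowing outputs outside the class, matching a lower bound of Chan et al. [3]. The sample complexity at factor $2$ was nearly determined in [5] and settled by Kale, Shaeiri and Talwar [7]; see also Aamand et al. [8]. We borrow the birthday argument from [3, 4]. Our procedure has the same outline as the multiplicative-weights learners of [7, 8], and for one group under $\ell_1$ it reduces to weighted medians, as used by Zou [6]. These papers do not treat one output that must serve several conflicting targets.

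**Worst-group learning.** Multi-distribution learning [9, 10] attains the factor $1$ when the loss can be evaluated on a sample. Minimax regret optimization [11] subtracts each group's best risk in the class, which is also estimable. The $\ell_2$ and KL losses of [1] instead subtract the Bayes risk, and Bayes risks cannot be estimated at a distribution-free rate (see [12]). Used directly on our problem, Yatracos' method gives $3$ under $\ell_1$, and minimax regret gives $2$ under $\ell_2$. We improve both factors for every $k$ and show that no further improvement is possible. We know of no earlier lower bound above the one-group values.

**Fair ML.** Decoupled classifiers are studied in [13, 14], and limits on certifying that they help every group in [15]. Those limits come from having many groups relative to the sample size. Ours holds for two groups at every sample size.

### 1.2 Notation and Definitions

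An *instance* specifies, for each group $s\in[k]=\{1,\dots,k\}$, an unlabeled distribution $P_s$ on $\mathcal X$ and a labeling function $y_s:\mathcal X\to[0,1]$. A sample from group $s$ is a pair $(X,Y)$ with $X\sim P_s$ and $Y\sim\mathrm{Bernoulli}(y_s(X))$. We use the three losses of [1]:
$$\ell(y,z)=|y-z|,\qquad (y-z)^2,\qquad y\log\frac yz+(1-y)\log\frac{1-y}{1-z}.$$
They are called $\ell_1$, $\ell_2$ and KL, and logarithms are natural. For $h:\mathcal X\to[0,1]$, put
$$L_s(h)\triangleq\mathbb E_{X\sim P_s}\,\ell(y_s(X),h(X)),\qquad L(h)\triangleq\max_sL_s(h).$$
For a hypothesis class $\mathcal H$, put
$$\mathsf{opt}\triangleq\inf_{h\in\mathcal H}L(h),\qquad \mathsf{opt}_{\rm split}\triangleq\max_s\inf_{h\in\mathcal H}L_s(h).$$
We consider only instances where the relevant benchmark is finite. The $\mathcal H$-benefit-of-splitting is $\epsilon^{\mathcal H}_{\rm split}\triangleq\mathsf{opt}-\mathsf{opt}_{\rm split}\ge0$.

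We use two standard results. Call $f(u,v)$ *concave-like* in $u$ if every convex combination of $f(u_1,\cdot)$ and $f(u_2,\cdot)$ lies below some $f(u_0,\cdot)$. Define *convex-like* in $v$ in the same way, with the inequality reversed.

**Lemma 1** (Ky Fan [16, Theorem 2]). *Let $\mathcal U$ be compact Hausdorff and let $\mathcal V$ be any set. If $f:\mathcal U\times\mathcal V\to\mathbb R$ is upper semicontinuous and concave-like in $u$, and convex-like in $v$, then $\inf_v\max_uf=\max_u\inf_vf$.*

**Lemma 2** ([17, Theorem 2.2]). *Let $U_1,\dots,U_n\in\mathbb R^M$ have entries in an interval of length $R$. Let $\nu_i(e)\propto\exp(\eta\sum_{j<i}U_j(e))$ be probability vectors, where $\eta=R^{-1}\sqrt{8\log M/n}$. Then*
$$\max_e\sum_iU_i(e)\le\sum_i\langle\nu_i,U_i\rangle+R\sqrt{(n\log M)/2}.$$

## 2 The Optimal Approximation Factor

A learner receives $\mathcal H$ and $n$ independent samples from each group, marked by group. It may be randomized. A *group-blind learner* returns one classifier $\hat h$, and a *split learner* returns $\hat h_1,\dots,\hat h_k$. The outputs need not belong to $\mathcal H$.

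**Definition 1.** A factor $\alpha$ is *achievable by group-blind learners* if, for every feature space and every finite $\mathcal H$, some sequence of such learners satisfies
$$\limsup_{n\to\infty}\ \sup_{\text{instances}}\big\{\mathbb E\,L(\hat h)-\alpha\cdot\mathsf{opt}\big\}\le0.$$
For split learners, replace $L(\hat h)$ by $\max_sL_s(\hat h_s)$ and $\mathsf{opt}$ by $\mathsf{opt}_{\rm split}$.

Define
$$\beta_k\triangleq\frac{2(k-1)}{k+1+\sqrt{(k-1)(k+7)}},\qquad
\alpha_k\triangleq\begin{cases}3-1/k&\text{for }\ell_1,\\ 1+\beta_k&\text{for }\ell_2\text{ and KL}.\end{cases}$$
Thus $\beta_1=0$, $\beta_2=1/3$, and $\beta_k=1-3/k+O(k^{-2})$.

**Theorem 1.** *For each of the three losses and each $k\ge1$, the smallest factor achievable by group-blind learners is $\alpha_k$. The smallest factor achievable by split learners is $\alpha_1$.*

*Proof.* Theorem 3 below gives achievability, and Theorem 2 excludes smaller group-blind factors. For split learners, apply the one-group case of Theorem 2 to group $1$, and give all other groups a fixed labeling function from $\mathcal H$. ∎

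The proofs use the following parametrization. For $k\ge2$, let $\xi>0$ solve $(k-1)\xi(1+2\xi)=1$ and let $x_0=\xi/(1+\xi)$. Then $(k-2)x_0^2+(k+1)x_0=1$, which gives
$$\beta_k=(k-1)x_0=\frac1{(1+\xi)(1+2\xi)}.\tag{1}$$

## 3 A Converse for Group-Blind Learners

We begin with the simplest case.

**Example 1.** Take two groups, the $\ell_2$ loss, $P_1=P_2$ uniform on $[0,1]$, and $\mathcal H=\{0.4,\,0.6\}$, a class of two constants. Start from $y_1=0.7$ and $y_2=0.3$. Choose one group at random and add to its labeling function a rapidly oscillating random pattern with mean $0$ and variance $0.08$.

The hypothesis that favors the chosen group has loss $0.09$ on both groups, and $\mathsf{opt}=\mathsf{opt}_{\rm split}=0.09$. If the oscillation is fine enough, the sample says almost nothing about the pattern or about which group has it. Averaged over these choices, a prediction $z$ costs the chosen group
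$$\tfrac12(z-0.7)^2+\tfrac12(z-0.3)^2+0.08\ \ge\ 0.12=\tfrac43\cdot0.09.$$

The general construction places such a conflict between every pair of groups.

**Theorem 2.** *Fix a loss, $k\ge1$ and $0<\alpha<\alpha_k$. There are distributions $P_1,\dots,P_k$, a class with $|\mathcal H|\le2k$, and $c>0$ with the following property. For every $n$ and every group-blind learner, some labeling functions satisfy*
$$\mathsf{opt}=\mathsf{opt}_{\rm split}=c\qquad\text{and}\qquad\mathbb E\,L(\hat h)\ge\alpha c.$$

*Proof.* See Appendix A. ∎

The unlabeled distributions are fixed in advance, so unlabeled data cannot help. The labeling functions depend on $n$. The theorem therefore concerns guarantees that hold uniformly over instances, and does not exclude consistency on a fixed instance.

## 4 A Procedure for Attaining the Optimal Factor

To compare a prediction $g$ with a competitor $z$, define
$$A(y,g,z)\triangleq\begin{cases}|g-z|&\text{for }\ell_1,\\ \ell(y,g)-\ell(y,z)&\text{for }\ell_2\text{ and KL}.\end{cases}$$
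In all three cases $A$ is affine in $y$, so one label gives an unbiased estimate of it. Moreover,
$$\ell(y,g)\le A(y,g,z)+\ell(y,z).\tag{2}$$

Suppose each group $s$ proposes a random prediction $Z_s$. Our main lemma finds a compromise $g$ whose cost to each group can be charged to the losses of the proposals.

**Lemma 3.** *For every probability vector $\pi$ on $[k]$ with positive entries, there is a nonnegative $k\times k$ matrix $C$, with row sums at most $\alpha_k-1$, that has the following property. For any finitely supported random variables $Z_1,\dots,Z_k$ in a closed interval $K\subset(0,1)$, some $g\in K$ satisfies*
$$\pi_t\,\mathbb E A(y,g,Z_t)\le\sum_s\pi_sC_{st}\,\mathbb E\,\ell(y,Z_s)\qquad\text{for all }t\in[k],\ y\in[0,1].\tag{3}$$

*Proof.* See Appendices B.1–B.3. ∎

Since $C$ depends only on $\pi$, the same matrix serves every $x\in\mathcal X$. Hence no likelihood ratio between groups has to be estimated.

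The right side of (3) is not affine in $y$. The next lemma replaces it by an affine minorant. Put $K_n=[\frac1{n+2},\frac{n+1}{n+2}]$. Set $(\Lambda,\zeta)=(1,0)$ for $\ell_1$ and $\ell_2$, and $(\Lambda,\zeta)=(\log(n+2),\,2/n)$ for KL.

**Lemma 4.** *Let $c_j\ge0$ and $z_j\in K_n$ for finitely many $j$. Let $a$ be affine with $a\le\sum_jc_j\ell(\cdot,z_j)$ on $[0,1]$. Then there are affine functions $m_j$ such that, on $[0,1]$,*
$$m_j\le\ell(\cdot,z_j),\qquad|m_j|\le\Lambda,\qquad a\le\sum_jc_j(m_j+\zeta).$$

*Proof.* See Appendix B.4. ∎

**Algorithm 1.** Replace each $h\in\mathcal H$ by $(\lfloor nh\rfloor+1)/(n+2)$, which takes values in $K_n$. Let $\nu_1$ be uniform on $[k]\times\mathcal H$. For $i=1,\dots,n$:

1. Let $\pi_s=\sum_h\nu_i(s,h)$ and take $C$ from Lemma 3.
2. For each $x$, let $g_i(x)$ be given by Lemma 3 with $Z_s=h(x)$, $h\sim\nu_i(\cdot\mid s)$.
3. For each $x$ and $t$, let $m_{t,h}(x,\cdot)$, $h\in\mathcal H$, be given by Lemma 4 with
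$$z_h=h(x),\qquad c_h=\sum_s\nu_i(s,h)C_{st},\qquad a(y)=\sum_h\nu_i(t,h)A(y,g_i(x),h(x)).$$
The hypothesis of that lemma is (3).
4. Read the $i$-th sample $(X_t,Y_t)$ of every group $t$, and set
$$U_i(s,h)=A\big(Y_s,g_i(X_s),h(X_s)\big)-\sum_tC_{st}\,m_{t,h}(X_t,Y_t).$$
5. Form $\nu_{i+1}$ as in Lemma 2, with $R=5\Lambda$ and $M=k|\mathcal H|$.

Return $\hat h=\frac1n\sum_ig_i$.

**Theorem 3.** *Let $\mathcal H$ be finite and $\Omega_n\triangleq8\Lambda\sqrt{\log(k|\mathcal H|)/n}+8/n$. On every instance, Algorithm 1 satisfies*
$$\mathbb E\,L(\hat h)\le\alpha_k\cdot\mathsf{opt}+\Omega_n.$$
*Running its one-group version separately on each group gives*
$$\mathbb E\max_sL_s(\hat h_s)\le\alpha_1\cdot\mathsf{opt}_{\rm split}+\Omega_n.$$

*Proof.* See Appendix B.5. ∎

## 5 Consequences for Splitting in Practice

### 5.1 Splitting with Finitely Many Samples

In [1], limited data is presented as a reason why splitting may fail to help. For probabilistic classes it can also be the whole reason why splitting helps. Theorems 2 and 3 immediately give the following.

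**Corollary 1.** *Let $k\ge2$ and $\alpha_1<\alpha<\alpha_k$, and take $\mathcal H$ and $c$ from Theorem 2. For every $n$ and every group-blind learner, there is an instance with $\epsilon^{\mathcal H}_{\rm split}=0$ on which the split learner of Theorem 3 satisfies*
$$\mathbb E\Big[L(\hat h)-\max_sL_s(\hat h_s)\Big]\ge(\alpha-\alpha_1)c-\Omega_n.$$

The population benefit also cannot be estimated uniformly. In Example 1 it equals $0.08$ before the oscillation is added and $0$ afterwards, while the two laws of the sample can be made arbitrarily close.

### 5.2 Logistic Regression

The same group-blind factors are optimal for the class $\{x\mapsto\mathsf{logistic}(w^Tx):\|w\|\le b\}$ on the unit ball of $\mathbb R^D$, for any $b>0$ and $D>k(k+1)/2$. For two groups, $D=4$ suffices.

For achievability, each loss is $1$-Lipschitz in $w$. We can therefore apply Theorem 3 to a $1/n$-net, which has $\log|\mathcal H|\le D\log(1+2bn)$.

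For the converse, the hypotheses in Appendix A are constant on each of $k(k+1)/2$ intervals, with values arbitrarily close to $1/2$. Encode a point by the indicator vector of its interval and its position there, and rescale into the unit ball. These hypotheses are then logistic regressions with small weights. Enlarging the class can only decrease $\mathsf{opt}$.

## 6 Conclusion and Future Work

For the three losses of [1] and any number of groups, we have found the best factor that a group-blind learner can guarantee. With at least two groups it is strictly larger than the factor for split learners.

Two questions remain. First, our hard instances have rapidly oscillating labeling functions. It would be useful to know how the optimal factor decreases with $n$ under a smoothness assumption or on a finite alphabet. Second, we have not optimized the additive term under the $\ell_2$ and KL losses, where a rate of order $1/n$ may be compatible with the factor $\alpha_k$.

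## Appendix A: Proofs for Section 3

We prove Theorem 2. Each loss is convex in its second argument and satisfies $\ell(1-y,1-z)=\ell(y,z)$. Hence, if the law of $y$ is symmetric about $1/2$, then $\mathbb E\,\ell(y,z)$ is minimized at $z=1/2$. For a small $d>0$, write $\ell_d(\tau)=\ell(\frac12+d,\frac12+\tau d)$.

**The instances.** Let $\mathcal X$ be a disjoint union of unit intervals: a *shared* interval $I_{st}$ for each pair $s<t$, and a *private* interval $I_s$ for each $s$. Let $P_s$ be uniform on the $k$ intervals whose index contains $s$. On $I_{st}$, set $y_s=\frac12+d$ and $y_t=\frac12-d$.

Let $Q_+$ be a two-point law on $[0,1]$ with mean $1/2$, chosen below, and let $Q_-$ be its reflection about $1/2$. Draw $(s,\sigma)$ uniformly from $[k]\times\{\pm1\}$. For $t\ne s$, set $y_t=1/2$ on $I_t$.

Cut every private interval into $N$ equal pieces. On each piece of $I_s$, let $y_s$ be a step function with value distribution $Q_\sigma$, shifted cyclically by an independent uniform amount. For every choice of shifts, $y_s$ has value distribution exactly $Q_\sigma$ on $I_s$.

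**The learner's loss.** Let $\mathcal E$ be the event that no piece contains two sample points. It depends only on their locations, and $\Pr(\mathcal E)\ge1-kn^2/N$.

Given $(s,\sigma)$ and locations in $\mathcal E$, the labels in private intervals are independent fair coins. So, conditionally on $\mathcal E$, the sample and $\hat h$ are independent of $(s,\sigma)$. Given the sample and $\hat h$, the shifts of the unsampled pieces remain uniform. These pieces cover at least a fraction $1-n/N$ of $I_s$.

Put $\mu=\mathbb E_{y\sim Q_+}\ell(y,1/2)$. Averaged over $\sigma$ and the shifts, the loss of group $s$ at any point of an unsampled piece is at least $\mu$. At any point of a shared interval, the losses of its two groups sum to at least $2\ell_d(0)$. Averaging over $s$ gives
$$k\,\mathbb E\,L_s(\hat h)\ge\Big(1-\frac{kn^2}N\Big)\Big(1-\frac nN\Big)\big[(k-1)\ell_d(0)+\mu\big].\tag{4}$$

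**The class.** For parameters $\tau$ and $\delta$, let $h_{s,\sigma}$ equal

- $\frac12+\tau(y_s-\frac12)$ on the shared intervals of group $s$,
- $\frac12+\sigma\delta$ on $I_s$,
- $\frac12$ elsewhere.

Let $\mathcal H$ consist of these functions. The shared intervals contribute $r'=(k-1)\ell_d(\tau)$ to $kL_s(h_{s,\sigma})$. For $t\neq s$, they contribute $r=\ell_d(-\tau)+(k-2)\ell_d(0)$ to $kL_t(h_{s,\sigma})$.

**The $\ell_1$ loss.** Take $\tau=1$, so that $r'=0$ and $r=kd$. Take $\delta=r<1/2$. Let $Q_+$ put mass $1/(1+2\delta)$ at $\frac12+\delta$ and the rest at $0$.

The median of $Q_\sigma$ is $\frac12+\sigma\delta$, and its mean absolute deviation from the median is $\delta$. So on an instance of type $(s,\sigma)$, the hypothesis $h_{s,\sigma}$ has loss $r/k$ on every group, and no hypothesis does better on group $s$. Thus $\mathsf{opt}=\mathsf{opt}_{\rm split}=r/k$. Since $\mu=2\delta/(1+2\delta)$,
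$$\frac{(k-1)\ell_d(0)+\mu}r=\frac{k-1}k+\frac2{1+2\delta}\ \longrightarrow\ 3-\frac1k\qquad(d\to0).$$

**The $\ell_2$ and KL losses.** Take $\delta=0$ and let $Q_+$ be uniform on two points symmetric about $1/2$. If $k=1$, then $\mathsf{opt}=\mu$ and (4) suffices.

For $k\ge2$, take $\tau=1/(1+2\xi)$. We have $r'<r$, and for small $d$ we can choose the two points so that $\mu=r-r'$. Then $h_{s,\sigma}$ has loss $r/k$ on every group, and every other hypothesis has loss at least $r/k$ on group $s$. Again $\mathsf{opt}=\mathsf{opt}_{\rm split}=r/k$.

As $d\to0$, the ratio $\ell_d(u)/d^2$ tends to $(1-u)^2$ for $\ell_2$ and to $2(1-u)^2$ for KL. Hence
$$\frac{(k-1)\ell_d(0)+\mu}r\longrightarrow1+\frac{2\tau-\tau^2}{1+(2\tau+\tau^2)/(k-1)}.$$
The last numerator is $(1+4\xi)/(1+2\xi)^2$ and its denominator is $(1+\xi)(1+4\xi)/(1+2\xi)$. By (1), the limit is $1+\beta_k$.

**Conclusion.** Fix $d$ so that the displayed ratio exceeds $\alpha$, and let $c=r/k$. Given $n$, take $N$ large in (4). Since $L\ge L_s$, some realization of $(s,\sigma)$ and the shifts has $\mathbb E\,L(\hat h)\ge\alpha c$. ∎

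## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 3 for the $\ell_1$ Loss

Put $\kappa=1-1/k$. We construct a nonnegative matrix $w$ with two properties. First,
$$\sum_tw_{st}\pi_t\le\kappa\pi_s\qquad\text{for all }s.\tag{5}$$
Second, whenever $f\in[0,1]^k$ has $f_t=\frac{1-u}2$ and $f_{t'}=\frac{1+v}2$ with $u,v\in(0,1]$,
$$\Sigma\triangleq\frac1u\sum_sw_{st}f_s+\frac1v\sum_sw_{st'}(1-f_s)\ge1.\tag{6}$$

**These properties suffice.** For each $f\in[0,1]^k$, there is $\gamma\in[0,1]$ such that, for all $t$,
$$\gamma(1-2f_t)\le\sum_sw_{st}f_s,\qquad(1-\gamma)(2f_t-1)\le\sum_sw_{st}(1-f_s).$$
Indeed, indices with $f_t<1/2$ impose nonnegative upper bounds on $\gamma$, and indices with $f_{t'}>1/2$ impose lower bounds that are at most $1$. By (6), these bounds are compatible.

Choose such a $\gamma(\theta)$ for $f_s(\theta)=\Pr(Z_s>\theta)$, piecewise constant in $\theta$. Let $g=\int_0^1\gamma(\theta)\,d\theta$. By the triangle inequality,
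$$\mathbb E|g-Z_t|\le\int_0^1\big[\gamma(1-f_t)+(1-\gamma)f_t\big]\,d\theta.$$
Write the integrand as $f_t+\gamma(1-2f_t)$ for $\theta\ge y$, and as $(1-f_t)+(1-\gamma)(2f_t-1)$ for $\theta<y$. Since $\mathbb E|y-Z_s|=\int_y^1f_s+\int_0^y(1-f_s)$, we get
$$\mathbb E|g-Z_t|\le\mathbb E|y-Z_t|+\sum_sw_{st}\,\mathbb E|y-Z_s|.$$
Clipping $g$ to $K$ preserves this inequality. It is (3) with $C_{st}=\mathbb I[s=t]+w_{st}\pi_t/\pi_s$. By (5), the row sums of $C$ are at most $1+\kappa=\alpha_k-1$.

**One or two groups.** For $k=1$, take $w=0$. For $k=2$, take $w_{ss}=0$ and $w_{st}=\pi_s/(2\pi_t)$ for $s\ne t$. Then (5) holds, and
$$\Sigma\ge w_{t't}\,v/u+w_{tt'}\,u/v\ge2\sqrt{w_{t't}w_{tt'}}=1.$$

**Construction for $k\ge3$.** For $a\ge0$, define
$$b(a)=1+\frac{(1-ka)_+^2}{k-1+ka},\qquad d(a)=\Big(a-\frac2k\Big)_+,\qquad\psi(a)=\frac a{\kappa+ab(a)-d(a)}.$$
The function $1/\psi(a)=\kappa/a+b(a)-d(a)/a$ decreases strictly from $\infty$ to $0$. So there is a probability vector $(a_s)$ with $\psi(a_s)$ proportional to $\pi_s$. Set
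$$w_{st}=a_sb(a_t)\quad(s\ne t),\qquad w_{ss}=d(a_s).$$

**Proof of (5).** We claim that $b(a)\psi(a)\le\kappa a+1/k^2$ on $[0,1]$.

For $a\ge2/k$, the left side is $ka/(k+1)$, and the claim reduces to $a\le(k+1)/k$. For $a\le2/k$, the claim rearranges to
$$a\,(b(a)-1)\le\frac{(a-1/k)^2}{1+1/k-a}.$$
This is trivial if $a\ge1/k$. If $m=ka<1$, it reduces to $m(k+1-m)\le k-1+m$, which is $(1-m)(k-1-m)\ge0$.

Summing the claim gives $\sum_tb(a_t)\psi(a_t)\le1$. Therefore
$$\sum_tw_{st}\psi(a_t)\le a_s-\big(a_sb(a_s)-d(a_s)\big)\psi(a_s)=\kappa\,\psi(a_s),$$
which is (5).

**Proof of (6).** By the symmetry $f\mapsto1-f$, assume $r\triangleq v/u\ge1$. Write $a=a_t$, $a'=a_{t'}$ and $b'=b(a')$. Each $s\notin\{t,t'\}$ contributes at least $a_s\min(r,b')$ to $\Sigma$. Also,
$$\frac{1+v}{2u}\ge r,\qquad\frac{1-u}u\ge r-1,\qquad\frac{1+u}v\ge1+\frac1r.$$
Hence
$$\Sigma\ge(1-a-a')\min(r,b')+a'r+\frac{d(a)(r-1)}2+\frac{ab'}2\Big(1+\frac1r\Big).$$

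If $r\le b'$, the right side is at least $(1-a-a')+a'+a=1$.

If $r>b'$, use $a\le2/k+d(a)$ and $r-1\ge b'(1-1/r)$. With $m=ka'$, these give
$$k\Sigma\ge b'(k-1-m)+mr+b'/r.$$
If $m\ge1$, then $b'=1$ and the right side is at least $k-2+r+1/r\ge k$. If $m<1$, then $mr+b'/r\ge2\sqrt m$, so
$$k\Sigma-k\ge(1-\sqrt m)^2\Big[(1+\sqrt m)^2\,\frac{k-1-m}{k-1+m}-1\Big].$$
The bracket is nonnegative, because $(1+\sqrt m)^2\ge1+3m$ and
$$(1+3m)(k-1-m)-(k-1+m)=m(3k-5-3m)\ge0.\qquad∎$$

### B.2 An Inequality for the Squared Loss

Here $k\ge2$ and $\beta=\beta_k$. A *finite system* consists of a finite set of points $\omega$, weights $p_s(\omega)\ge0$, and real numbers $y_s(\omega)$. Its losses are $L_s(h)=\sum_\omega p_s(\omega)(h(\omega)-y_s(\omega))^2$, and $L=\max_sL_s$.

**Lemma 5.** *Every finite system has a function $g$ such that, for all $s$,*
$$L_s(g)\le T_s\triangleq\inf_h\big[L_s(h)+\beta L(h)\big].$$

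*Proof.* Suppose not. Take a saddle point $(g,\lambda)$ of $\sum_s\lambda_s(L_s(g)-T_s)$, where $\lambda$ is a probability vector and $g$ takes values in a compact interval containing all $y_s(\omega)$. The value of the game is positive.

Then $g$ minimizes $\sum_s\lambda_sL_s$. Moreover, $L_s(g)>T_s\ge0$ for every *active* group, meaning one with $\lambda_s>0$. At least two groups are active, since $\lambda_s=1$ would force $L_s(g)=0$.

Write $\int$ for summation with weights $\sum_t\lambda_tp_t(\omega)$, and discard points of weight zero. Put
$$m_s=\frac{\lambda_sp_s}{\sum_t\lambda_tp_t},\qquad e_s=y_s-g,\qquad v_s=\int m_se_s^2=\lambda_sL_s(g),\qquad q_s=\int m_s^2e_s^2.$$
At every point, $\sum_sm_s=1$ and $\sum_sm_se_s=0$. Rescale the weights so that $\sum_sv_s=1$. Active groups have $0<v_s<1$.

**Step 1: upper bounds on $q_s$.** We show that
$$\sum_sq_s\le\frac12,\qquad q_s\le v_s(1-v_s).\tag{7}$$
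The numbers $m_se_s$ sum to zero, so each has absolute value at most $\frac12\sum_tm_t|e_t|$. Thus
$$\sum_sm_s^2e_s^2\le\frac12\Big(\sum_sm_s|e_s|\Big)^2\le\frac12\sum_sm_se_s^2,$$
which gives the first bound.

For the second, put $a=m_se_s^2$ and $b=\sum_{t\ne s}m_te_t^2$. Cauchy–Schwarz gives $m_sa=(\sum_{t\ne s}m_te_t)^2\le(1-m_s)b$. Hence $m_sa\le ab/(a+b)$, with $0/0=0$. The function $ab/(a+b)$ is concave and homogeneous of degree one, so integration gives the second bound.

**Step 2: a lower bound on $q_s$.** Put $x_s=\beta\lambda_s/(1-\lambda_s)$, so that $\lambda_s=x_s/(\beta+x_s)$. For an active $s$, choose $h=g+f$ with $L_s(h)+\beta L(h)<L_s(g)$. Put
$$G=\lambda_s\big(L_s(g)-L_s(h)\big)=\int m_s(2e_sf-f^2)>0.$$
Since $\sum_t\lambda_tL_t(h)=1+\int f^2$ and $\lambda_sL_s(h)=v_s-G$,
$$G>\beta\lambda_sL(h)\ge x_s\sum_{t\ne s}\lambda_tL_t(h)=x_s\Big(1-v_s+G+\int f^2\Big).$$
Thus $x_s<1$. With $\xi_s=x_s/(1-x_s)$ and $\mu_s=q_s/v_s$,
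$$\xi_s(1-v_s)<G-\xi_s\int f^2\le\int\frac{m_s^2e_s^2}{m_s+\xi_s}\le\frac{v_s\mu_s}{\mu_s+\xi_s}.\tag{8}$$
The second inequality maximizes over $f$ pointwise. The third is Jensen's inequality for $m\mapsto m/(m+\xi_s)$ under the weights $m_se_s^2/v_s$.

Substituting $\mu_s\le1-v_s$ into (8) gives $\xi_s<v_s$, and in particular $x_s<1/2$. Rearranging (8) gives $v_s>x_s$ and
$$q_s>F(x_s,v_s),\qquad F(x,v)\triangleq\frac{x^2v(1-v)}{(1-x)(v-x)}.\tag{9}$$

If $k=2$, then $\lambda_s=3\xi_s/(1+4\xi_s)<3v_s/(1+4v_s)$. By concavity the two right sides sum to at most $1$, a contradiction. From now on $k\ge3$, so that $\xi\le1/3$ and $x_0\le1/4$.

**Step 3: eliminating $v_s$.** Put $\eta(x)=x^2/(1-x)$ and
$$w_0\triangleq\frac1k-x_0=\frac{2\xi^2}{(1+\xi)(1+\xi+2\xi^2)},\qquad B\triangleq\eta(x_0)+\frac{x_0^3}{w_0^2}=\frac{(1+\xi)(1+4\xi^2)}{4\xi}.$$
The last expression decreases on $(0,1/3]$, so $B\ge13/9$. For $0\le x\le1/2$ and $w=v-x>0$,
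$$F(x,v)+Bv=Bx+2x^2-\eta(x)+\frac{x^3}w+(B-\eta(x))w\ \ge\ \Phi(x),\tag{10}$$
where
$$\Phi(x)\triangleq Bx+2x^2-\eta(x)+2x^{3/2}\sqrt{B-\eta(x)}.$$

Equality holds in (10) at $(x_0,1/k)$, where $F=1/(2k)$. Hence $k\Phi(x_0)=B+\frac12$ and $\Phi'(x_0)=\partial_xF(x_0,1/k)$. With $\theta=kx_0\in(\beta,1)$,
$$\Phi'(x_0)=\frac1{2k}\Big(\frac2{x_0}+\frac1{1-x_0}+\frac1{w_0}\Big)\ge\frac1\theta+\frac1{2(1-\theta)}\ge\frac32+\frac{9\theta}4\ge\frac52\Big(\beta+\frac12\Big).\tag{11}$$
The middle inequality is the tangent bound at $\theta=2/3$.

**Step 4: a curvature bound.** We show that, on $[0,1/2]$,
$$\Phi(x)\ge\Phi(x_0)+\Phi'(x_0)(x-x_0)-\tfrac52(x-x_0)^2.\tag{12}$$
In divided differences, this says $\Phi[x_0,x_0,x]\ge-5/2$. From $\eta(x)=\frac1{1-x}-1-x$ and $x_0\le1/4$, we get
$$0\le\eta'(x_0)\le\tfrac79,\qquad0\le\eta[x_0,x]\le\tfrac53,\qquad0\le\eta[x_0,x_0,x]\le\tfrac{32}9.$$

Let $\rho=\sqrt{B-\eta}$. Then $\rho(x_0)\ge7/6$ and $\rho(x)\ge\sqrt{17/18}$, so $\rho(x_0)+\rho(x)>2$. Leibniz's rule applied to $\rho^2=B-\eta$ yields
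$$|\rho'(x_0)|\le\tfrac13,\qquad|\rho[x_0,x]|\le\tfrac56,\qquad|\rho[x_0,x_0,x]|\le\tfrac12\big(\tfrac{32}9+\tfrac13\cdot\tfrac56\big)<2.$$

For $u(x)=x^{3/2}$ we have $u(x_0)\le\frac18$, $u'(x_0)\le\frac34$, and $u[x_0,x_0,x]\ge\frac12u''(\frac12)=\frac{3\sqrt2}8$. Therefore
$$(u\rho)[x_0,x_0,x]=u[x_0,x_0,x]\rho(x)+u'(x_0)\rho[x_0,x]+u(x_0)\rho[x_0,x_0,x]\ge\tfrac12-\tfrac58-\tfrac14.$$
It follows that $\Phi[x_0,x_0,x]\ge2-\frac{32}9-\frac34>-\frac52$, which proves (12).

**Step 5: the contradiction.** By (11), we may replace $\frac52$ in (12) by $\Phi'(x_0)/(\beta+x)$. Since $x_0/(\beta+x_0)=1/k$, this gives
$$\Phi(x_s)\ge\Phi(x_0)+\Phi'(x_0)\frac{(\beta+x_0)^2}\beta\Big(\lambda_s-\frac1k\Big)\qquad\text{for every }s.$$
Inactive groups have $x_s=v_s=q_s=\Phi(x_s)=0$. Summing, and using (7), (9) and (10),
$$B+\tfrac12\ge\sum_s(q_s+Bv_s)>\sum_s\Phi(x_s)\ge k\Phi(x_0)=B+\tfrac12.$$
This is a contradiction. ∎

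### B.3 Proof of Lemma 3 for the $\ell_2$ and KL Losses

For $k=1$, take $C=0$ and $g=\mathbb EZ_1$. For $k\ge2$, we look for $C=\beta W$ with $W$ row-stochastic. With $c_{st}=\pi_s(\mathbb I[s=t]+\beta W_{st})$, inequality (3) reads
$$\pi_t\,\ell(y,g)\le R_t(y)\triangleq\sum_sc_{st}\,\mathbb E\,\ell(y,Z_s).\tag{13}$$
For $p\in\mathbb R_+^k$ and a vector $\mathbf y$, let $J(p,\mathbf y)=\inf_z\sum_tp_t\ell(y_t,z)$. Write $c_s=(c_{st})_t$, and let $\circ$ denote the entrywise product. We first find $W$ such that
$$J(\pi\circ p,\mathbf y)\le\sum_sJ(c_s\circ p,\mathbf y)\qquad\text{for all }p,\mathbf y.\tag{14}$$

**The $\ell_2$ loss.** Here we allow all $\mathbf y\in\mathbb R^k$. For a finite system $\mathcal S$, let $\Gamma(W,\mathcal S)$ be the right side of (14) minus the left side, summed over the points of $\mathcal S$.

The function $\Gamma$ is concave and upper semicontinuous in $W$. It is convex-like in $\mathcal S$, because systems can be rescaled and joined. Applying Lemma 1 to each row of $W$, and then Lemma 5,
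$$\max_W\Gamma(W,\mathcal S)=\sum_s\pi_sT_s-\inf_g\sum_s\pi_sL_s(g)\ge0.$$
By Lemma 1 again, a single $W$ satisfies $\Gamma(W,\mathcal S)\ge0$ for all $\mathcal S$. One-point systems give (14).

**The KL loss.** The same $W$ works. We use an integral representation of the kind familiar from operator convexity [18]. Now $J$ is the Jensen gap
$$J_\varphi(p,\mathbf y)=\sum_tp_t\varphi(y_t)-\Big(\sum_tp_t\Big)\,\varphi\Big(\frac{\sum_tp_ty_t}{\sum_tp_t}\Big)$$
of a function with $\varphi''(y)=\frac1y+\frac1{1-y}$. By Taylor's formula, a Jensen gap is the integral of $\varphi''$ against a nonnegative kernel.

For $\varphi_u(y)=1/(y+u)$, we have $\int_0^\infty u\,\varphi_u''(y)\,du=1/y$. Tonelli's theorem therefore gives
$$J_{\rm KL}(p,\mathbf y)=\int_0^\infty u\,\big[J_{\varphi_u}(p,\mathbf y)+J_{\varphi_u}(p,1-\mathbf y)\big]\,du.$$
With $a_t=y_t+u$,
$$J_{\varphi_u}(p,\mathbf y)=\sum_t\frac{p_t}{a_t}-\frac{(\sum_tp_t)^2}{\sum_tp_ta_t}=J_{\ell_2}\big(p\circ a,\,(1/a_t)_t\big).$$
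Thus (14) holds for each $J_{\varphi_u}$, and integrating gives it for KL.

**From (14) to (13).** For each $(t,y)$, the set of $g\in[0,1]$ satisfying (13) is a compact interval. By Jensen's inequality it contains $\mathbb EZ_t$, which lies in $K$. So it meets $K$ and every other interval with the same $t$.

Now consider $(t,y)$ and $(t',y')$ with $t\ne t'$. For $\theta\in[0,1]$, let $p$ have entries $p_t=\theta$, $p_{t'}=1-\theta$, and zeros elsewhere. Let $\mathbf y$ have $y_t=y$ and $y_{t'}=y'$. Then
$$\theta R_t(y)+(1-\theta)R_{t'}(y')\ge\sum_sJ(c_s\circ p,\mathbf y)\ge\inf_{g\in(0,1)}\big[\theta\pi_t\ell(y,g)+(1-\theta)\pi_{t'}\ell(y',g)\big].$$
By Lemma 1 and lower semicontinuity, some $g\in[0,1]$ satisfies both constraints.

Hence all these intervals, together with $K$, intersect pairwise. By Helly's theorem they have a common point. ∎

### B.4 Proof of Lemma 4

Let $q$ minimize the nonnegative convex function $\sum_jc_j\ell(\cdot,z_j)-a$ on $[0,1]$.

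For $\ell_1$ and $\ell_2$, the optimality condition provides supporting lines $m_j$ of $\ell(\cdot,z_j)$ at $q$ such that $\sum_jc_jm_j-a$ is also minimized over $[0,1]$ at $q$. This affine function is therefore nonnegative. For $\ell_1$, we have $m_j(y)=\sigma_j(y-z_j)$ with $|\sigma_j|\le1$. For $\ell_2$, we have $m_j(y)=\ell(y,z_j)-\ell(y,q)$. In both cases $|m_j|\le1$.

For KL, take $q=1/2$ if all $c_j$ vanish. Otherwise $q\in(0,1)$, since the derivative is infinite at both endpoints. The tangent lines $\ell(y,z_j)-\ell(y,q)$ then have a weighted sum that is at least $a$.

Set $m_j(y)=\ell(y,z_j)-\ell(y,q')$ with $q'=(nq+1)/(n+2)\in K_n$. This is an affine minorant of $\ell(\cdot,z_j)$, with absolute value at most $\log(n+2)$. Finally, $q'\ge\frac n{n+2}q$ and $1-q'\ge\frac n{n+2}(1-q)$, so $\ell(y,q')\le\ell(y,q)+2/n$. ∎

### B.5 Proof of Theorem 3

Rounding moves a hypothesis by at most $2/n$, and multiplies both $h$ and $1-h$ by at least $n/(n+2)$. It therefore raises the $\ell_1$ and KL losses by at most $2/n$, and the $\ell_2$ loss by at most $4/n$. After rounding, the algorithm depends on $x$ through finitely many patterns $(h(x))_h$, so all its choices are measurable. Let $h^*$ be the rounded version of an optimal hypothesis.

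We have $A\in[0,1]$ for $\ell_1$ and $|A|\le\Lambda$ otherwise. Together with the row-sum bounds on $C$, this puts all payoffs in an interval of length $R=5\Lambda$.

Group the terms of $\langle\nu_i,U_i\rangle$ by the sample $(X_t,Y_t)$ they involve. Lemma 4 then gives $\langle\nu_i,U_i\rangle\le(\alpha_k-1)\zeta\le\zeta$ for every outcome. By Lemma 2,
$$\max_s\frac1n\sum_iU_i(s,h^*)\le\zeta+R\sqrt{\frac{\log M}{2n}}.\tag{15}$$

Let $\bar U_i$ be the conditional expectation of $U_i$ given the earlier rounds. Both $A$ and $m_{t,h}$ are affine in the label, so $Y_t$ may be replaced by $y_t(X_t)$ in this expectation. By (2) and the minorant property,
$$\bar U_i(s,h^*)\ge L_s(g_i)-L_s(h^*)-\sum_tC_{st}L_t(h^*)\ge L_s(g_i)-\alpha_kL(h^*).\tag{16}$$

By Hoeffding's lemma, each of the $k$ martingales $\sum_i(\bar U_i-U_i)(s,h^*)$ is sub-Gaussian with variance proxy $nR^2/4$. The expectation of their maximum is thus at most $R\sqrt{(n\log k)/2}$.

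Convexity gives $L_s(\hat h)\le\frac1n\sum_iL_s(g_i)$. Combining this with (15) and (16),
$$\mathbb E\,L(\hat h)\le\alpha_kL(h^*)+\zeta+5\sqrt2\,\Lambda\sqrt{\frac{\log(k|\mathcal H|)}n}.$$
For each loss, $\alpha_kL(h^*)+\zeta\le\alpha_k\,\mathsf{opt}+8/n$. This proves the first claim.

For the second claim, apply (15) and (16) to each one-group run, with $h^*$ the rounded optimal hypothesis for that group. The same maximal inequality applies to the $k$ resulting martingales. ∎
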